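\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,geometry,hyperref}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ha}{\widehat a}
\newcommand{\hk}{\widehat\kappa}
\newcommand{\hH}{\widehat H}
\DeclareMathOperator{\dv}{div}

\begin{document}
\title{Optimal rates of vector-valued local polynomial regression under spherically symmetric noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Local polynomial regression estimates an $m$-th derivative of a $k$-times smooth function $f:\RR^d\to\RR^D$ at the rate $n^{-r}$, $r=\frac{k-m}{2k+d}$. Aizenbud and Sober showed that this holds uniformly in $D$ for noise such as the Gaussian law and the uniform laws on a ball or a sphere.
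We determine the best possible rate for each such law, up to constants that do not depend on $n$, on $D\ge3$ or on the failure probability.
At a fixed confidence level it is $\min\{n^{-r},(\sqrt D/n)^{\frac{k-m}{k+d}}\}$ for the ball and $\min\{n^{-r},(D/n)^{\frac{k-m}{d}}\}$ for the sphere. For both, $n^{-r}$ can be improved exactly when $D\ll n^{\frac{2k}{2k+d}}$.
These are cases of one formula, which a single multiscale local polynomial estimator attains for every spherically symmetric noise, without moment assumptions and without knowing the law.
Whenever the length of the noise satisfies the Cs\"org\H o--R\'ev\'esz condition, in particular when it is log-concave, we prove a matching lower bound, valid even for estimators that know the law.
\end{abstract}

\section{Introduction}

Suppose that we observe $y_i=f(x_i)+Z_i$, $i=1,\dots,n$, where $f:\RR^d\to\RR^D$ is $k$-times smooth, the sites $x_i$ are random and the $Z_i$ are noise vectors. Given a differential operator of order $m<k$,
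\[
L=\sum_{|\alpha|\le m}c_\alpha\partial^\alpha ,
\]
we wish to estimate the vector $T(f)=L[f](0)\in\RR^D$. The standard estimate is $T(\pi^*)$, where $\pi^*$ is the polynomial of degree at most $k-1$ that minimizes
\[
\sum_{\|x_i\|\le h}\|y_i-\pi(x_i)\|^2,\qquad h\asymp n^{-\frac1{2k+d}} .
\]

For $D=1$, Stone \cite{stone} proved that the error is of order $n^{-r}$, where $r=\frac{k-m}{2k+d}$. Motivated by manifold estimation, Aizenbud and Sober \cite[Theorem 3.1]{AS} extended this bound to large $D$, with a constant free of $D$, when the covariance of the noise is of order $I_D/D$.\footnote{The condition is printed in \cite{AS} as $\|\mathrm{cov}(Z)\|_{op}\le\sqrt{c/D}$. For the constant to be free of $D$ it must be read as a bound on the square root of the covariance, which is what their examples satisfy.}
By a median trick they also obtained the error $(\ln(1/\eps)/n)^r$ with failure probability $\eps$. Their noise examples are all spherically symmetric: the Gaussian law, the uniform law on a ball and the uniform law on a sphere. The rate $n^{-r}$ is optimal for the worst law in their class. This leaves open what can be achieved for a given law.

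For scalar responses much is known about that question. Noise with a sharp edge allows faster regression rates \cite{HVK,JMR}. When the Fisher information is finite, Young, Shah and Samworth \cite{YSS} adapt a local polynomial estimator to the unknown law, improving the constant in Stone's rate. For a scalar location parameter, rates adapted to an unknown law were obtained in \cite{KXZ,CV}; see \cite{CS} for linear regression. The closest of these works to ours is that of Wang and Gao \cite{WG}, who describe the optimal rate for each symmetric log-concave law on the line through its dyadic quantile gaps, and attain it adaptively. For a vector location parameter, Lugosi and Mendelson \cite{LM} give the optimal bound in terms of the covariance, and Gupta, Lee and Price \cite{GLP} give bounds for a known law in terms of a smoothed Fisher information. We know of no earlier result that gives the optimal rate for the ball or the sphere jointly in $n$ and $D$.

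Our main result is an estimator that adapts to an unknown spherically symmetric law, together with a matching lower bound. For fixed $\eps$, the optimal errors in four examples are as follows, up to constants free of $n$ and $D\ge3$.
\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{lcc}
noise & bound of \cite{AS} & optimal error\\\hline
$N(0,I_D/D)$ & $n^{-r}$ & $n^{-r}$\\
uniform on the unit ball & $n^{-r}$ & $\min\{n^{-r},(\sqrt D/n)^{\frac{k-m}{k+d}}\}$\\
uniform on the unit sphere & $n^{-r}$ & $\min\{n^{-r},(D/n)^{\frac{k-m}{d}}\}$\\
length uniform on $[0,1]$ & $n^{-r}$ & $n^{-\frac{k-m}{k+d}}$
\end{tabular}
\end{center}
We also find the exact dependence on $\eps$. In particular, under a variance bound the factor $\ln(1/\eps)$ in the leading term of \cite{AS} becomes $1+\ln(1/\eps)/D$.

There are two sources of gain over least squares. First, a short residual is more informative than a long one. This helps in every dimension and explains the last row. Second, a small shift $v$ changes the length of a noise vector by about $\|v\|/\sqrt D$, and this change is visible where the law of the length has a sharp edge. An observation near such an edge gives only one scalar constraint on $v$, so about $D$ of them are needed. This explains the transition in the two middle rows.

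\section{Algorithm description}

The estimator starts from the zero polynomial and corrects it on a sequence of shrinking annuli. Each correction is a polynomial fit to transformed residuals $\Phi(y_i-\pi(x_i))$. The map $\Phi$, which we call the score, is learned anew at each scale.

Fix $0<\eps\le1/10$ and put $\ell=\ln(1/\eps)$. With an accuracy $\rho>0$ we associate three lengths,
\begin{equation}\label{eq:lengths}
\tau=\frac{\rho}{\sqrt D},\qquad b=\rho\sqrt{\frac{D\ell}{D+\ell}},\qquad \beta=\rho\sqrt D .
\end{equation}
For $D\ge3$ they satisfy $\rho\le b\le\beta=D\tau$.

Given residuals $z_1,\dots,z_N\in\RR^D$, we form two candidate scores. The first favours short residuals:
\begin{equation}\label{eq:Phi1}
\ha=\frac1N\sum_{i=1}^N\frac{\beta^2}{b^2+\|z_i\|^2},\qquad
\Phi_1(z)=\frac{\beta^2}{\ha}\,\frac{z}{b^2+\|z\|^2}.
\end{equation}
Weights of this kind are familiar from multivariate M-estimation \cite{maronna} and inverse norm tests \cite{FLM}.

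The second looks for sharp edges. Let $|z|_\beta=(\beta^2+\|z\|^2)^{1/2}$, and let $\xi$ be a standard logistic variable, $\Pr(\xi>t)=1/(1+e^t)$. For each sign and each integer $s\ge1$, set
\begin{gather*}
\hH^\pm(t)=\frac1N\sum_{i=1}^N{\Pr}_\xi(\pm|z_i|_\beta+\tau\xi>t),\\
I_s^\pm=\{t:\tfrac58 2^{-s}\le\hH^\pm(t)\le\tfrac78 2^{-s}\},\qquad \gamma_s^\pm=\tau/|I_s^\pm| .
\end{gather*}
For each sign the $I_s^\pm$ are disjoint intervals. The derivative of $\ln\hH^\pm$ lies in $[-1/\tau,0)$ and tends to $-1/\tau$ at $+\infty$. Hence $\gamma_s^\pm\le1/\ln(7/5)<3$, and $\sum_s\gamma_s^\pm=\infty$. Let $S^\pm$ be the first index at which the partial sum reaches $1$, and define
\[
g^\pm(t)=\sum_{s\le S^\pm}\gamma_s^\pm\,\frac{|I_s^\pm\cap(-\infty,t]|}{|I_s^\pm|},\qquad
\hk^\pm=\sum_{s\le S^\pm}2^{-s}(\gamma_s^\pm)^2 .
\]
The function $g(t)=g^+(t)-g^-(-t)$ satisfies $|g|\le4$ and $0\le\tau g'\le18$. We smooth it, in the spirit of \cite{GLP}, and put
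\begin{equation}\label{eq:Phi2}
\psi(t)=\EE_\xi\, g(t+\tau\xi),\qquad \hk=\hk^++\hk^-,\qquad
\Phi_2(z)=\frac{\beta}{\hk}\,\psi(|z|_\beta)\frac{z}{|z|_\beta}.
\end{equation}
Algorithm \ref{alg:score} chooses between the two scores, using an absolute constant $\Lambda$ fixed in Lemma \ref{lem:score}.

\begin{algorithm}[H]
\caption{Learning the score}\label{alg:score}
\begin{algorithmic}[1]
\State {\bfseries Input:} residuals $z_1,\dots,z_N$, accuracy $\rho$, failure probability $\eps$.
\State {\bfseries Output:} a map $\Phi:\RR^D\to\RR^D$.
\State Compute \eqref{eq:Phi1} and \eqref{eq:Phi2}.
\State\Return $\Phi_2$ if $\hk\ge\Lambda\ha$, and $\Phi_1$ otherwise.
\end{algorithmic}
\end{algorithm}

Let $h_j=2^{-j}$ and $A_j=\{x:h_j/2<\|x\|\le h_j\}$. Write $\|\cdot\|_j$ for the $L^2$ norm with respect to the uniform probability on $A_j$. Let $\{e_\alpha\}$ be a basis of the real polynomials of degree at most $k-1$ that is orthonormal for $\|\cdot\|_0$. A batch $B$ of samples with sites in $A_j$ updates a polynomial $\pi$ by
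\begin{equation}\label{eq:update}
\pi\ \leftarrow\ \pi+\eta\sum_\alpha e_\alpha(\cdot/h_j)\,\frac1{|B|}\sum_{i\in B}e_\alpha(x_i/h_j)\,\Phi(y_i-\pi(x_i)).
\end{equation}
Every update uses a fresh batch, a standard device for analysing iterative estimators \cite{BWY}. The step size $\eta$, and the constants $C_0$ and $\nu$ below, are given in \eqref{eq:constants}. They do not depend on $n$, $D$, $\eps$ or the noise.

\begin{algorithm}[H]
\caption{Multiscale vector-valued estimation}\label{alg:main}
\begin{algorithmic}[1]
\State {\bfseries Input:} $\{(x_i,y_i)\}_{i=1}^n$, smoothness bound $M$, failure probability $\eps$.
\State {\bfseries Output:} an estimate $\widehat T_n\in\RR^D$ of $T(f)$.
\State Set $\pi_{-1}=0$ and $J=\lfloor d^{-1}\log_2n\rfloor$.
\For{$j=0,\dots,J$}
\State Set $\rho_j=C_0Mh_j^k$ and $N_j=\lfloor\#\{i:x_i\in A_j\}/(\nu+1)\rfloor$.
\State If $N_j=0$, set $\pi_j=\pi_{j-1}$ and go to the next scale.
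\State Form $\nu+1$ disjoint batches of $N_j$ samples from $A_j$, in order of index.
\State Run Algorithm \ref{alg:score} with $\rho_j$ on the residuals $y_i-\pi_{j-1}(x_i)$ of the first batch.
\State Starting from $\pi=\pi_{j-1}$, apply \eqref{eq:update} once with each other batch.
\State Set $\pi_j=\pi$ if $\|\pi-\pi_{j-1}\|_j\le2\rho_j$, and $\pi_j=\pi_{j-1}$ otherwise.
\EndFor
\State\Return $\widehat T_n=T(\pi_J)$.
\end{algorithmic}
\end{algorithm}

No bandwidth is selected. The acceptance test at the end of the loop ensures that scales with too little information cannot move the estimate by much. Apart from the one-dimensional computations that define and evaluate $\psi$, the cost is $O(nD)$ operations.

\section{Main Result}

A spherically symmetric law is determined by the law of its length. We express the rate through two functionals of that law, one for each of the two scores.

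\subsection{Sampling assumptions and notations}\label{sec:assumptions}

Throughout, $D\ge3$, $0<\eps\le1/10$, and $L$ has order exactly $m<k$. The samples are independent copies of $(X,Y)$, where
\[
Y=f(X)+Z,\qquad Z=RU .
\]
Here $X$, $R$ and $U$ are independent, $U$ is uniform on the unit sphere of $\RR^D$, and $R\ge0$ has an arbitrary law. On the unit ball of $\RR^d$ the density of $X$ lies between two positive constants $p_0$ and $p_1$.

Let $f_k$ be the Taylor polynomial of $f$ of degree $k-1$ at the origin. We denote by $\FF(M)$ the set of $\mathcal C^k$ functions with
\[
\|f(x)\|\le M\quad\text{and}\quad\|f(x)-f_k(x)\|\le M\|x\|^k\qquad\text{for }\|x\|\le1 .
\]
Every $\mathcal C^k$ function belongs to some $\FF(M)$.

Let $F$ be the distribution function of $R$ and $q(u)=\inf\{t:F(t)\ge u\}$. The quantiles at the levels $2^{-s}$ and $1-2^{-s}$ cut the range of $R$ into \emph{blocks} of lengths
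\[
w_s^-=q(2^{-s})-q(2^{-s-1}),\qquad w_s^+=q(1-2^{-s-1})-q(1-2^{-s}),\qquad s\ge1 .
\]
These are dyadic quantile gaps, as in \cite{WG}, here applied to the length of the noise. With the lengths \eqref{eq:lengths} and the convention $\tau/0=\infty$, define
\[
a(\rho)=\EE\frac{\beta^2}{b^2+R^2},\qquad
\kappa(\rho)=\sum_{\pm}\sum_{s\ge1}2^{-s-1}\min\Big(1,\frac{\tau}{w_s^\pm}\Big)^2,\qquad
\omega=a+\kappa .
\]
The function $\omega$ is positive, continuous and non-decreasing on $(0,\infty)$, and $\omega\le2(D+\ell)/\ell$. The \emph{critical bandwidth} is
\begin{equation}\label{eq:hstar}
h_*=\max\{h\in(0,1]:\ nh^d\,\omega(Mh^k)\le D+\ell\}.
\end{equation}

Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $k,d,L,p_0,p_1$. We write $A\asymp B$ for $cB\le A\le CB$.

\subsection{The main theorems}

\begin{Theorem}\label{thm:upper}
Under the assumptions of Section \ref{sec:assumptions}, for every law of $R$, every $n\ge1$ and every $f\in\FF(M)$, the output of Algorithm \ref{alg:main} satisfies
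\[
\Pr\big(\|\widehat T_n-T(f)\|>CMh_*^{k-m}\big)\le\eps .
\]
\end{Theorem}

For the converse we use a condition from the theory of quantile processes \cite{CR}.

\begin{definition}
The law of $R$ is \emph{$K$-regular} if it is a point mass, or if it has a density $F'$ that is positive and locally Lipschitz on an open interval, vanishes outside that interval, and satisfies
\[
\min(F,1-F)\,|F''|\le K(F')^2\quad\text{almost everywhere.}
\]
\end{definition}

Every log-concave density is $1$-regular, because then $F$ and $1-F$ are log-concave \cite{DKW}. This covers all spherically symmetric log-concave noise in every dimension. Beta and Pareto lengths are $K$-regular for some finite $K$.

\begin{Theorem}\label{thm:lower}
\emph{(i)} Let the law of $R$ be $K$-regular. There is $c_K>0$, depending only on $K,k,d,L,p_1$, such that for every $n\ge1$ and every estimator $\widetilde T_n$, which may depend on the laws of $X$ and $Z$,
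\[
\sup_{f\in\FF(M)}\Pr\big(\|\widetilde T_n-T(f)\|\ge c_KMh_*^{k-m}\big)>\eps .
\]
\emph{(ii)} For an arbitrary law of $R$ there is another law, with the same quantiles $q(2^{-s})$ and $q(1-2^{-s})$ for all $s\ge1$, under which this inequality holds with the original $h_*$ and with a constant that depends only on $k,d,L,p_1$.
\end{Theorem}

So $Mh_*^{k-m}$ is the optimal error for each regular law, and not knowing the law costs only a constant. For other laws it is the best bound that can be stated in terms of the dyadic quantiles. We do not claim that it is optimal for each irregular law.

\begin{Corollary}\label{cor:examples}
Put $n_\eps=n/(1+\ell/D)$.

\emph{(i)} If $\EE\|Z\|^2\le\sigma^2$, then with probability at least $1-\eps$,
\[
\|\widehat T_n-T(f)\|\le CM\Big[\Big(\frac{\sigma^2}{M^2n_\eps}\Big)^{r}+\Big(\frac{\ell}{n}\Big)^{\frac{k-m}d}\Big].
\]

\emph{(ii)} Let $M=1$ and $n\ge\ell$. The smallest error that can be guaranteed over $\FF(1)$ with probability $1-\eps$ is of order $(\ell/n)^{\frac{k-m}d}+\mathcal R$, where
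\[
\mathcal R=\begin{cases}
n_\eps^{-r}& Z\sim N(0,I_D/D),\\
\min\{n_\eps^{-r},(\sqrt D/n_\eps)^{\frac{k-m}{k+d}}\}& Z\text{ uniform on the unit ball},\\
\min\{n_\eps^{-r},(D/n_\eps)^{\frac{k-m}{d}}\}& Z\text{ uniform on the unit sphere},\\
\big(\sqrt{\ell(1+\ell/D)}/n\big)^{\frac{k-m}{k+d}}& R\text{ uniform on }[0,1].
\end{cases}
\]
\end{Corollary}

The assumptions of \cite{AS} also allow noise that is not symmetric or that depends on $X$. Our faster rates are not claimed there, but the earlier guarantee can be kept. Let $T^0$ be any estimator with a known error bound $t$ at level $\eps$, such as theirs, and project $\widehat T_n$ onto the closed ball of radius $t$ about $T^0$. Whenever this ball contains $T(f)$, the error of the projection is at most $\min\{2t,\|\widehat T_n-T(f)\|\}$.

Theorem \ref{thm:upper} rests on the following lemma. Its first part says that a transformed residual points, on average, along the current error. Its second part says that a batch average is accurate.

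\begin{Lemma}\label{lem:score}
There are absolute constants $\Lambda\ge1$ and $0<\mu_0<\mu_1$, and for each $\delta\in(0,1]$ there are constants $c_\delta,C_\delta>0$, with the following property. Suppose that
\[
\Gamma=\frac{N\omega(\rho)}{D+\ell}\ge C_\delta .
\]
Run Algorithm \ref{alg:score} on $z_i=Z_i+\Delta_i$, $i\le N$, where the $Z_i$ are independent copies of $Z$, and the $\Delta_i$ are i.i.d., independent of the $Z_i$, with $\|\Delta_i\|\le\rho$. With probability at least $1-C_\delta e^{-c_\delta\Gamma\ell}$ the output $\Phi$, regarded as a fixed map, satisfies the following.
\begin{enumerate}
\item[(a)] For every $\|v\|\le\rho$ we have $\EE\Phi(Z+v)=\mu(v)v$, with $\mu_0\le\mu(v)\le\mu_1$.
\item[(b)] Let $Z_i'$ be independent copies of $Z$. Let $(u_i,\Delta_i')$ be i.i.d.\ and independent of them, with $|u_i|\le1$ and $\|\Delta_i'\|\le\rho$. Then $\frac1N\sum_{i\le N}u_i\Phi(Z_i'+\Delta_i')$ is within $\delta\rho$ of its expectation, with probability at least $1-C_\delta e^{-c_\delta\Gamma\ell}$.
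\end{enumerate}
\end{Lemma}

The lemma is proved in Section \ref{sec:lemma}, and the corollary in Section \ref{sec:examples}.

\section{Proofs}

We use four standard facts, in which all constants are absolute.
\begin{enumerate}
\item[(F1)] \emph{Bernstein's inequality.} If $V_1,\dots,V_N$ are i.i.d.\ and real, with $\EE|V_i|^p\le p!\,\sigma^2B^{p-2}$ for all integers $p\ge2$, then their average deviates from its mean by more than $t$ with probability at most $2\exp(-cNt^2/(\sigma^2+Bt))$. The same holds for vectors in any dimension if $\|V_i\|\le B$ and $\EE\|V_i\|^2\le\sigma^2$ \cite{pinelis}.
\item[(F2)] If $G$ is $1$-Lipschitz on the unit sphere of $\RR^D$, then $\EE e^{t(G(U)-\EE G(U))}\le e^{Ct^2/D}$ for all real $t$. There is a net of at most $5^D$ unit vectors $e$ such that $\|z\|\le2\max_e\langle z,e\rangle$ for all $z$ \cite{vershynin}.
\item[(F3)] The singular values of a standard Gaussian $D\times p$ matrix, $p\le D$, lie within $\sqrt p+t$ of $\sqrt D$ with probability at least $1-2e^{-t^2/2}$ \cite{DS}.
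\item[(F4)] If two laws have Hellinger affinity $\mathcal A$, then every test between them has an error probability of at least $\mathcal A^2/4$ under one of them \cite[Chapter 2]{tsybakov}.
\end{enumerate}

\subsection{Proof of Theorem \ref{thm:upper}}

Let $C_1^2=\sup_{\|x\|\le1}\sum_\alpha e_\alpha(x)^2$. Averaging over $A_0$ shows that the basis has at most $C_1^2$ elements. If $\pi=\sum_\alpha e_\alpha(\cdot/h_j)v_\alpha$ with $v_\alpha\in\RR^D$, then $\|\pi\|_j^2=\sum_\alpha\|v_\alpha\|^2$. Therefore
\begin{equation}\label{eq:norms}
\sup_{\|x\|\le h_j}\|\pi(x)\|\le C_1\|\pi\|_j,\qquad\|T(\pi)\|\le Ch_j^{-m}\|\pi\|_j .
\end{equation}
We set
\begin{equation}\label{eq:constants}
\eta=\frac{p_0}{p_1\mu_1},\quad\vartheta=\frac{\mu_0p_0^2}{\mu_1p_1^2},\quad C_2=\frac{2^{k+2}C_1}{\vartheta},\quad C_0=C_1C_2+1,\quad\nu=\Big\lceil\frac{\ln C_2}{\vartheta}\Big\rceil,
\end{equation}
and apply Lemma \ref{lem:score} with $\delta=\min\{1,(\eta C_1^2C_0)^{-1}\}$.

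Call a scale $j\ge0$ \emph{good} if $h_j\ge C_3h_*$, where $C_3\ge2$ is a large constant. If no scale is good, then $h_*>1/C_3$. In that case the acceptance test and \eqref{eq:norms} give $\|\widehat T_n\|\le CM$. Also $\|T(f)\|=\|T(f_k)\|\le CM$, so the theorem holds.

Otherwise $h_*<1$, and equality holds in \eqref{eq:hstar}. For a good scale,
\[
\Gamma_j:=\frac{nh_j^d\,\omega(\rho_j)}{D+\ell}\ge\Big(\frac{h_j}{h_*}\Big)^d,\qquad nh_j^d\ge\frac{\Gamma_j\ell}2 .
\]
In particular $j\le J$. By (F1), $N_j\ge cnh_j^d$ except with probability $2e^{-c\Gamma_j\ell}$. We condition on which annulus contains each site, and assume this bound for all good scales. The batches are then independent, and each is i.i.d. For large $C_3$ the lemma applies at every good scale, with $\Gamma\ge c\Gamma_j$.

We claim that, unless one of the conclusions of the lemma fails along the way,
\begin{equation}\label{eq:induction}
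\|f_k-\pi_j\|_j\le\frac4\vartheta Mh_j^k\qquad\text{for every good }j .
\end{equation}
Write $E=f_k-\pi$ for the current polynomial error. At the start of scale $j$,
\begin{equation}\label{eq:invariant}
\|E\|_j\le C_2Mh_j^k .
\end{equation}
For $j=0$ this holds because $\|f_k\|_0\le2M$. For $j\ge1$ it follows from \eqref{eq:induction} and \eqref{eq:norms} at scale $j-1$. As long as \eqref{eq:invariant} holds, $\Delta=f-\pi$ satisfies $\|\Delta(x)\|\le\rho_j$ on $A_j$. Given the earlier batches, the residuals $Z_i+\Delta(x_i)$ thus have the form required by the lemma.

Let $\mathcal P$ be the orthogonal projection, for $\|\cdot\|_j$, onto polynomials of degree at most $k-1$. The conditional density of $X$ with respect to the uniform probability on $A_j$ lies in $[p_0/p_1,p_1/p_0]$. By part (a), the expected increment in \eqref{eq:update} is therefore $\mathcal P[\lambda\Delta]$, for a scalar function $\lambda$ with $\vartheta\le\lambda\le1$. Apply part (b) with $u_i=e_\alpha(x_i/h_j)/C_1$, for each $\alpha$. It shows that the increment differs from its expectation by at most $\eta C_1^2\delta\rho_j\le Mh_j^k$ in norm. The new error satisfies
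\[
\|E_{\rm new}\|_j\le\|\mathcal P[(1-\lambda)E]\|_j+\|\mathcal P[\lambda(f-f_k)]\|_j+Mh_j^k\le(1-\vartheta)\|E\|_j+2Mh_j^k .
\]
Since $\vartheta C_2\ge2$, the bound \eqref{eq:invariant} is preserved. After $\nu$ updates, $\|E\|_j\le(1+2/\vartheta)Mh_j^k$. The total change is at most $2C_2Mh_j^k\le2\rho_j$, so the new polynomial is accepted. This proves \eqref{eq:induction}.

Each scale uses a bounded number of probabilistic statements. Hence the total failure probability is at most
\[
\sum_{j\text{ good}}Ce^{-c\Gamma_j\ell}\le\sum_{i\ge0}C\exp(-c\,C_3^d2^{di}\ell)\le e^{-\ell}=\eps ,
\]
if $C_3$ is large enough.

Finally, let $j_*$ be the last good scale, so that $h_{j_*}<2C_3h_*$. By \eqref{eq:norms}, \eqref{eq:induction} and the acceptance test,
\[
\|\widehat T_n-T(f)\|\le\|T(\pi_{j_*}-f_k)\|+\sum_{j_*<j\le J}\|T(\pi_j-\pi_{j-1})\|\le CM\sum_{j\ge j_*}h_j^{k-m},
\]
which is at most $CMh_*^{k-m}$.\qed

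\subsection{Proof of Lemma \ref{lem:score}}\label{sec:lemma}

We write $a,\kappa,\omega$ for their values at $\rho$. Constants in this proof are absolute, and do not depend on $\Lambda$ until it is fixed in Step 6.

\paragraph{Step 1: a formula for the mean.}
Both scores are smooth and commute with orthogonal maps. For fixed $R$, so does $v\mapsto\EE[\Phi(Z+v)\mid R]$, which must then equal $\mu_R(\|v\|)v$ for a scalar function $\mu_R$. The divergence theorem on the ball of radius $\|v\|$ gives
\begin{equation}\label{eq:div}
\mu_R(\|v\|)=\frac1D\,\EE\big[\dv\Phi(Z+\|v\|V)\mid R\big],
\end{equation}
where $V$ is independent and uniform on the unit ball. To prove (a), it suffices to show that $\EE\dv\Phi(Z+v)\asymp D$ for all $\|v\|\le\rho$.

\paragraph{Step 2: the effect of a shift.}
Let $\|v\|\le\rho$ and $\bar R=|Z|_\beta$. Since $\rho\le b\le\beta$,
\begin{equation}\label{eq:factor}
\frac14\le\frac{b^2+\|Z+v\|^2}{b^2+R^2}\le4,\qquad\frac12\le\frac{|Z+v|_\beta}{\bar R}\le2 .
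\end{equation}
The Hessian of $|\cdot|_\beta$ has norm at most $1/\beta$, and $\rho^2/\beta=\tau$. Taylor's formula gives
\begin{equation}\label{eq:Theta}
\big||Z+v|_\beta-\bar R\big|\le\tau\Theta,\qquad\Theta=\frac{|\langle U,v\rangle|}{\tau}+\frac12 .
\end{equation}
Here $\Theta$ is independent of $R$, and $\EE e^{2\Theta}\le C$ by (F2).

For a function $G\ge0$ put $\overline G(t)=\EE_\xi G(t+\tau\xi)$. The logarithm of the logistic density is $1$-Lipschitz, so
\begin{equation}\label{eq:loglip}
e^{-\Theta}\,\overline G(\bar R)\le\overline G(|Z+v|_\beta)\le e^{\Theta}\,\overline G(\bar R).
\end{equation}
Let $W$ be an independent copy of $|z_1|_\beta+\tau\xi$. Taking expectations in \eqref{eq:loglip}, first for fixed $v$ and then for $v$ distributed as $\Delta_1$, we get
\begin{equation}\label{eq:compare}
\EE\,\overline G(|Z+v|_\beta)\asymp\EE\,\overline G(\bar R)\asymp\EE\, G(W).
\end{equation}

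\paragraph{Step 3: the empirical quantities.}
Put $\omega_0=\omega/\Lambda^2$ and $H^\pm(t)=\Pr(\pm W>t)=\EE\hH^\pm(t)$. We may assume $\Gamma\ge\Lambda^2$. We claim that, except with probability $Ce^{-c\Gamma\ell/\Lambda^2}$,
\begin{gather}
\ha\le C(a+\omega_0),\qquad a\le C(\ha+\omega_0),\label{eq:E1}\\
|\hH^\pm(t)-H^\pm(t)|\le\tfrac1{100}H^\pm(t)\quad\text{whenever }\max\{\hH^\pm(t),H^\pm(t)\}\ge\omega_0 .\label{eq:E2}
\end{gather}
The summands of $\ha$ lie in $[0,(D+\ell)/\ell]$, and their mean lies in $[a/4,4a]$ by \eqref{eq:factor}. So (F1) with $t=\frac12\EE\ha+\omega_0$ gives \eqref{eq:E1}.

For \eqref{eq:E2}, apply (F1) with relative error $10^{-3}$ at each point where $H^\pm$ takes one of the values $1.001^i\omega_0/2<1$, $i\ge0$. The failure probabilities sum to at most $Ce^{-cN\omega_0}$, and $N\omega_0\ge\Gamma\ell/\Lambda^2$. By monotonicity the relative error is then at most $1/100$ wherever $H^\pm\ge\omega_0/2$, and $\hH^\pm<\omega_0$ elsewhere.

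From now on we fix a sample for which \eqref{eq:E1} and \eqref{eq:E2} hold.

\paragraph{Step 4: properties of $g$.}
We show that
\begin{gather}
\tfrac15\hk-C\omega_0\le\tau\EE g'(W)\le\hk+C\omega_0,\qquad\EE g(W)^2\le C(\hk+\omega_0),\label{eq:g}\\
\kappa\le C(\hk+\omega_0).\label{eq:kappa}
\end{gather}
Since $g'(t)=(g^+)'(t)+(g^-)'(-t)$ and $g(t)^2\le g^+(t)^2+g^-(-t)^2$, the two signs can be treated separately. We treat the plus sign and drop it from the notation in this step. For the minus sign, replace $W$ and $\bar R$ by $-W$ and $-\bar R$.

Call a level $s$ \emph{heavy} if $2^{-s}\ge2\omega_0$. For a heavy level, \eqref{eq:E2} at the two ends of $I_s$ gives
\[
\tfrac15 2^{-s}\le\Pr(W\in I_s)\le\Pr(W\ge\min I_s)\le2^{-s}.
\]
Again by \eqref{eq:E2}, the intervals of all other levels lie in a half-line of probability at most $2\omega_0$. These levels contribute at most $36\omega_0$ to $\hk$. As $\tau g'=\sum_{s\le S}\gamma_s^2\mathbf 1_{I_s}$, the first part of \eqref{eq:g} follows. Outside that half-line only heavy levels contribute to $g$, so
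\[
\EE g(W)^2\le32\omega_0+\sum_{s,s'\le S}\gamma_s\gamma_{s'}2^{-\max(s,s')}\le32\omega_0+\hk\sum_{i\in\mathbb Z}2^{-|i|/2}.
\]
This is the second part.

To prove \eqref{eq:kappa}, let $t_s=(\beta^2+q(1-2^{-s})^2)^{1/2}$ for $s\ge1$, and $t_0=-\infty$. (For the minus sign, take $t_s=-(\beta^2+q(2^{-s})^2)^{1/2}$.) Then, for $s\ge1$,
\[
\Pr(\bar R>t_s)\le2^{-s}\le\Pr(\bar R\ge t_s),\qquad 0\le t_{s+1}-t_s\le w_s .
\]
By \eqref{eq:Theta} there is an absolute $C_4\ge1$ with $\Pr(|W-\bar R|\ge iC_4\tau\mid R)\le100^{-i}$ for all $i\ge1$. Let $s_0\le\infty$ be the first $s\ge1$ with $t_{s+1}-t_s<C_4\tau$. For $1\le i\le s\le s_0$ we have $t_s-t_i\ge(s-i)C_4\tau$. Splitting according to the interval $(t_{i-1},t_i]$ that contains $\bar R$, we obtain for $s\le s_0$
\begin{align*}
H(t_{s+1}+C_4\tau)&\le2^{-s-1}+\frac{2^{-s}}{100}+\sum_{i=1}^s2^{1-i}100^{-(s-i+1)}\le0.54\cdot2^{-s},\\
H(t_s-C_4\tau)&\ge0.99\cdot2^{-s}.
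\end{align*}
If $s$ is also heavy, \eqref{eq:E2} now forces $I_s\subset[t_s-C_4\tau,\,t_{s+1}+C_4\tau]$. Hence $\gamma_s\ge c\min(1,\tau/w_s)$, and $\gamma_s\ge1/(3C_4)$ if $s=s_0$.

Let $s_1$ be the largest heavy level not exceeding $\min(s_0,S)$, or $0$ if there is none. The terms of $\kappa$ with $s\le s_1$ sum to at most $C\hk$. The others sum to at most $2^{-s_1}$, which we bound in three cases.
\begin{itemize}
\item If $s_1=s_0$, then $2^{-s_1}\le9C_4^2\hk$.
\item If $s_1=S$, then Cauchy--Schwarz gives $1\le(\sum_{s\le S}\gamma_s)^2\le2^{S+1}\hk$, so $2^{-s_1}\le2\hk$.
\item Otherwise $s_1+1$ is not heavy, and $2^{-s_1}<4\omega_0$.
\end{itemize}
This proves \eqref{eq:kappa}. Adding \eqref{eq:E1} and \eqref{eq:kappa}, and absorbing $\omega_0$, we find that for large $\Lambda$
\begin{equation}\label{eq:omega}
\omega\le C(\ha+\hk).
\end{equation}

\paragraph{Step 5: the case $\hk\ge\Lambda\ha$.}
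By \eqref{eq:omega} and \eqref{eq:E1}, we have $\omega\le C\hk$ and $a+\omega_0\le C\hk/\Lambda$. Writing $t=|z|_\beta$ and using $\beta=D\tau$,
\[
\frac{\hk}{D}\dv\Phi_2(z)=\tau\psi'(t)-\tau\psi'(t)\frac{\beta^2}{t^2}+\psi(t)\frac\beta t\Big(1-\frac{\|z\|^2}{Dt^2}\Big).
\]
Take $z=Z+v$. Since $\psi'=\overline{g'}$ and $\psi^2\le\overline{g^2}$, relations \eqref{eq:compare} and \eqref{eq:g} give $\EE\tau\psi'(t)\asymp\hk$ and $\EE\psi(t)^2\le C\hk$ for large $\Lambda$. Also $\EE\beta^2/t^2\le4a$, by \eqref{eq:factor} and $b\le\beta$. In absolute value, the last two terms therefore have expectation at most
\[
72a+C\sqrt{\hk a}\le C\hk/\sqrt\Lambda .
\]
For large $\Lambda$ the first term dominates, and Step 1 gives (a).

For (b), let $e$ be a unit vector. By \eqref{eq:factor} and \eqref{eq:loglip}, for $p\ge2$,
\[
|\langle\Phi_2(Z+v),e\rangle|\le\frac\rho{\hk}|\psi(t)|\big(2\sqrt D|\langle U,e\rangle|+1\big),\qquad
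|\psi(t)|^p\le4^{p-2}e^\Theta\,\overline{g^2}(\bar R).
\]
We have $\EE\overline{g^2}(\bar R)\le C\hk$, and $U$ is independent of $R$. Cauchy--Schwarz in $U$ and (F2) yield
\[
\EE|\langle\Phi_2(Z+v),e\rangle|^p\le p!\,\hk\,(C\rho/\hk)^p ,
\]
uniformly in $\|v\|\le\rho$. By (F1) and a union bound over the net in (F2), the failure probability in (b) is at most
\[
2\cdot5^D\exp(-c\delta^2N\hk)\le2\cdot5^D\exp(-c\delta^2\Gamma(D+\ell)).
\]
For $\Gamma\ge C_\delta$ the factor $5^D$ is absorbed, and (b) follows.

\paragraph{Step 6: the case $\hk<\Lambda\ha$.}
Now \eqref{eq:omega} gives $\omega\le C\Lambda\ha$, so $\omega_0\le C\ha/\Lambda$. For large $\Lambda$, \eqref{eq:E1} then gives $\ha\asymp a$. We fix $\Lambda$ large enough for this and for Steps 4 and 5, so that $a\ge c\omega$ in the present case. Put
\[
Q=\frac{\beta^2}{a(b^2+R^2)},\qquad\text{so that}\quad\EE Q=1,\quad Q\le\frac{D+\ell}{\ell a}\le\frac{CN}{\Gamma\ell}.
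\]
We compute
\[
\frac1D\dv\Phi_1(z)=\frac{\beta^2}{\ha(b^2+\|z\|^2)}\Big(1-\frac{2\|z\|^2}{D(b^2+\|z\|^2)}\Big).
\]
The bracket lies in $[1/3,1]$ because $D\ge3$. By \eqref{eq:div} and \eqref{eq:factor}, $\mu_R(\|v\|)\asymp Q$. This proves (a).

For (b), write $Z_i'=R_iU_i$ and let $Q_i$ be the corresponding values of $Q$. The conditional mean of the $i$-th summand given $(u_i,\Delta_i',R_i)$ has norm at most $C\rho Q_i$. Apply the vector form of (F1) to these conditional means, and the scalar form to the $Q_i$. Except with probability $4e^{-c\delta^2\Gamma\ell}$, the average of the conditional means is within $\delta\rho/2$ of its expectation, and $\sum_iQ_i\le2N$.

Condition on all the triples $(u_i,\Delta_i',R_i)$, and assume these two bounds. The Jacobian of $z/(b^2+\|z\|^2)$ has norm at most $1/(b^2+\|z\|^2)$. So the $i$-th summand is a $CR_iQ_i$-Lipschitz function of $U_i$, and $R_i^2Q_i^2\le\beta^2Q_i/a$. By (F2), the component of the conditionally centred average along any unit vector is sub-Gaussian, with variance proxy at most
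\[
\frac{C}{DN^2}\sum_i\frac{\beta^2Q_i}a\le\frac{C\rho^2}{Na}\le\frac{C\rho^2}{\Gamma(D+\ell)} .
\]
Its norm therefore exceeds $\delta\rho/2$ with probability at most $5^D\exp(-c\delta^2\Gamma(D+\ell))$. As in Step 5, this gives (b).\qed

\subsection{Proof of Theorem \ref{thm:lower}}

Constants in this proof may depend on $K$ but not on $p_0$. When $D$ is much larger than $\ell$, a two-point argument loses the factor $D$ in \eqref{eq:hstar}. Moreover, distinct translates of the noise can be mutually singular, as they are for the sphere. We deal with both problems by splitting the noise into a smooth part and a rough part, and showing that a few rough observations leave most directions undetermined.

\paragraph{Reduction to a location problem.}
Choose $\alpha$ with $|\alpha|=m$ and $c_\alpha\ne0$. Let $\phi:\RR^d\to[-1,1]$ be smooth, supported in the unit ball, and equal to $x^\alpha$ near the origin. For a small constant $\zeta\in(0,1)$ put
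\[
h=\zeta^{1/d}h_*,\qquad\rho=c_1Mh^k,\qquad f_\theta(x)=\phi(x/h)\,\theta .
\]
We have $|\phi(x)-x^\alpha|\le C\|x\|^k$ on $\RR^d$. So $c_1\le1$ can be chosen such that $f_\theta\in\FF(M)$ whenever $\|\theta\|\le\rho$. Since $T(f_\theta)=c_\alpha\alpha!\,h^{-m}\theta$, it suffices to show that every estimator $\widehat\theta$ satisfies
\begin{equation}\label{eq:goal}
\sup_{\|\theta\|\le\rho}{\Pr}_\theta\big(\|\widehat\theta-\theta\|\ge\rho/6\big)\ge\tfrac14e^{-\ell/10}.
\end{equation}
The right side exceeds $\eps$ because $\eps\le1/10$. We call $\{\|x\|\le h\}$ the window, and denote its probability by $P_h$. With $\omega=\omega(\rho)$, \eqref{eq:hstar} gives
\begin{equation}\label{eq:budget}
P_h\le C\zeta\le\tfrac12,\qquad nP_h\,\omega\le C\zeta(D+\ell).
\end{equation}

In part (ii), replace $R$ by the variable $\widetilde R$ of Lemma \ref{lem:smooth} below, keeping the original $\omega$ and $h_*$. In both parts, that lemma provides a function $\chi_0\ge0$ in the Sobolev space $H^1(\RR)$ such that the measure $\chi_0^2\,dt$ is at most the law of $R$, and
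\begin{equation}\label{eq:chi}
1-\int\chi_0^2+\tau^2\int(\chi_0')^2\le C\omega,\qquad\EE\frac{\beta^2}{b^2+R^2}\le2\omega .
\end{equation}
The second bound implies
\begin{equation}\label{eq:short}
\Pr(R\le2b)\le10\,\omega\ell/(D+\ell).
\end{equation}

Put $\chi(t)=\chi_0(t)\min\{1,(t/b-1)_+\}$. Let $\varphi$ be the spherically symmetric sub-probability density on $\RR^D$ under which the length has density $\chi^2$. In polar coordinates,
\[
\int\|\nabla\sqrt\varphi\|^2=\int_b^\infty\Big(\chi'-\frac{D-1}{2t}\chi\Big)^2dt\le C\int(\chi_0')^2+CD^2\,\EE\frac1{b^2+R^2}.
\]
Since $D\tau=\beta$, we conclude that
\begin{equation}\label{eq:varphi}
1-\int\varphi+\tau^2\int\|\nabla\sqrt\varphi\|^2\le C\omega .
\end{equation}

\paragraph{The case $D\le100\ell$.}
For $\|v\|\le\rho$, the affinity between the laws of $Z$ and $Z+v$ is at least
\[
\int\sqrt{\varphi(z)\varphi(z-v)}\,dz\ge\int\varphi-\frac12\int\langle v,\nabla\sqrt\varphi\rangle^2\ge1-C\omega .
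\]
Here we used \eqref{eq:varphi} and the identity $\int\langle v,\nabla\sqrt\varphi\rangle^2=\frac{\|v\|^2}{D}\int\|\nabla\sqrt\varphi\|^2$, which holds by symmetry. Take $\|\theta\|=\rho$. By \eqref{eq:budget}, the affinity between the laws of the whole sample under $f_0$ and $f_\theta$ is at least
\[
(1-P_h\min\{1,C\omega\})^n\ge e^{-C\zeta\ell}.
\]
For small $\zeta$, (F4) gives \eqref{eq:goal}.

\paragraph{The case $D>100\ell$.}
Note that $D>230$. Draw $\theta$ uniformly from the sphere of radius $\rho$. Split the law of $Z$ into three spherically symmetric parts: the \emph{short} part, where $R\le b$; the \emph{smooth} part, with density $\varphi$; and the remaining \emph{rough} part. Give each observation the label of the part from which its noise was drawn.

By \eqref{eq:budget} and \eqref{eq:short}, with probability at least $e^{-C\zeta\ell}$ no observation in the window is short. Condition on this event. The observations remain independent, and the expectation of a non-negative function of one observation is at most doubled.

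Let $B$ be the set of rough observations in the window, and let $N$ be the number of smooth ones there. The density $\varphi/\int\varphi$ has Fisher information matrix $\mathcal I\cdot I_D$, where $\mathcal I=\frac4D\int\|\nabla\sqrt\varphi\|^2/\int\varphi$. (If $\varphi=0$, put $\mathcal I=0$.) Rough observations have $R_i>b$. So \eqref{eq:budget}, \eqref{eq:chi} and \eqref{eq:varphi} give
\[
\EE|B|\le C\zeta D,\qquad\EE\sum_{i\in B}\frac{\rho^2}{R_i^2}\le C\zeta,\qquad\EE\,\rho^2N\mathcal I\le C\zeta D .
\]
For small $\zeta$, Markov's inequality shows that with conditional probability at least $0.9$,
\begin{equation}\label{eq:event}
|B|\le\frac D{100},\qquad\sum_{i\in B}\frac{\rho^2}{R_i^2}\le1,\qquad\rho^2N\mathcal I\le\frac D{200}.
\end{equation}
Fix the sites, the labels, the lengths $(R_i)_{i\in B}$ and the observations outside the window, in such a way that \eqref{eq:event} holds. All of these are independent of $\theta$.

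We first show that $\theta$ is far from $\mathcal V=\mathrm{span}\{y_i:i\in B\}$. The vectors $\theta/\rho$ and $U_i$, $i\in B$, are independent and uniform on the sphere, and there are at most $D/36$ of them. View them as the normalized columns of a Gaussian matrix. By (F3) with $t=\sqrt D/6$, with probability at least $0.9$ the singular values of the Gaussian matrix lie in $[\frac23\sqrt D,\frac43\sqrt D]$. The normalized matrix then has smallest singular value at least $1/2$. Writing $\phi_i=\phi(x_i/h)$, we get for all real $t_i$
\begin{align*}
\Big\|\theta-\sum_{i\in B}t_iy_i\Big\|^2&\ge\frac14\Big[\rho^2\Big(1-\sum_{i\in B}t_i\phi_i\Big)^2+\sum_{i\in B}t_i^2R_i^2\Big]\\
&\ge\frac14\Big(\frac1{\rho^2}+\sum_{i\in B}\frac1{R_i^2}\Big)^{-1}\ge\frac{\rho^2}8 ,
\end{align*}
by Cauchy--Schwarz and \eqref{eq:event}.

Now condition also on $(y_i)_{i\in B}$ and on the projection of $\theta$ onto $\mathcal V$. The joint law of $\theta$ and $(y_i)_{i\in B}$ is invariant under simultaneous orthogonal maps. Hence the component of $\theta$ in $\mathcal V^\perp$ equals $\rho'u$, where $\rho'$ is now fixed and $u$ is uniform on the unit sphere of $\mathcal V^\perp$. This sphere has dimension $D'\ge D/2$. By the previous paragraph, $\rho'\ge\rho/3$ with probability at least $0.9$. Assume that this holds.

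Only the smooth observations carry further information about $u$. We bound it by integration by parts, as in the van Trees inequality \cite{GL}. Let $\widehat u$ be the direction of the projection of $\widehat\theta$ onto $\mathcal V^\perp$, chosen arbitrarily if the projection vanishes, and let $G(u)=\EE[\widehat u\mid u]$. Since $\sqrt\varphi\in H^1(\RR^D)$, the likelihood is continuously differentiable as a map into $L^1$. Thus $G$ is $\mathcal C^1$, and its tangential divergence is $\EE[\langle\widehat u,\mathcal S\rangle\mid u]$, where $\mathcal S$ is the tangential gradient of the log-likelihood. Moreover, $\EE[\|\mathcal S\|^2\mid u]\le D'\rho^2N\mathcal I$. The divergence theorem on the sphere gives
\[
\EE\langle\widehat u,u\rangle=\EE\langle G(u),u\rangle=\frac1{D'}\EE\langle\widehat u,\mathcal S\rangle\le\Big(\frac{\rho^2N\mathcal I}{D'}\Big)^{1/2}\le\frac1{10}.
\]
If $\|\widehat\theta-\theta\|<\rho/6\le\rho'/2$, then $\langle\widehat u,u\rangle\ge\sqrt3/2$. By Markov's inequality for $1+\langle\widehat u,u\rangle$, this has probability at most $1.1/(1+\sqrt3/2)<0.6$.

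Altogether, the probability that $\|\widehat\theta-\theta\|\ge\rho/6$, averaged over $\theta$, is at least $0.9\cdot0.9\cdot0.4\,e^{-C\zeta\ell}$. For small $\zeta$ this proves \eqref{eq:goal}.\qed

\begin{Lemma}[smooth part of the length]\label{lem:smooth}
\emph{(i)} If the law of $R$ is $K$-regular, then for every $\rho>0$ there is $0\le\chi_0\in H^1(\RR)$ such that $\chi_0^2\,dt$ is at most the law of $R$ and
\[
1-\int\chi_0^2+\tau^2\int(\chi_0')^2\le C_K\,\kappa(\rho),
\]
where $C_K$ depends only on $K$.

\emph{(ii)} For any $R$ there is a variable $\widetilde R$ with the same dyadic quantiles, for which the conclusion of (i) holds with $10$ in place of $C_K$, and $\EE\,\beta^2/(b^2+\widetilde R^2)\le2a(\rho)$ for all $\rho$.
\end{Lemma}

\begin{proof}
(i) For a point mass $\kappa=1$, and we take $\chi_0=0$. Otherwise let $\lambda=F'/\min(F,1-F)$. Regularity gives $|F''|\le K\lambda F'$, and hence $|\lambda'|\le(K+1)\lambda^2$. The integral of $\lambda$ over any block is $\ln2$. So on a block of length $w$, the function $\lambda$ varies by a factor of at most $2^{K+1}$, and $\lambda\le2^{K+1}/w$. It follows that
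\[
\EE\min\{1,\tau\lambda(R)\}^2\le4^{K+1}\kappa(\rho).
\]
Take $\chi_0=\sqrt{F'}\min\{1,(2-\tau\lambda)_+\}$. Then
\[
1-\int\chi_0^2\le\Pr(\tau\lambda(R)>1),\qquad|\chi_0'|\le3(K+1)\lambda\sqrt{F'}\,\mathbf 1_{\{\tau\lambda\le2\}},
\]
and the required bound follows. Finally, $\chi_0^2\le2\min(F,1-F)/\tau$ tends to zero at both ends of the support. So the extension of $\chi_0$ by zero lies in $H^1(\RR)$.

(ii) On each block of level $s$, put mass $2^{-s-1}$ with a density shaped as one arch of $\sin^2$. If the block is a point, put an atom there. The resulting quantile function $\widetilde q$ is continuous and agrees with $q$ at the dyadic levels. Also $\widetilde q(u)\ge q(u/2)$, which gives the bound $2a(\rho)$.

Let $\chi_0$ be the square root of the density on the blocks longer than $\tau$, and zero elsewhere. Such a block, of length $w$, contributes at most $10\cdot2^{-s-1}\tau^2/w^2$ to $\tau^2\int(\chi_0')^2$. Each other block contributes $2^{-s-1}$ to $1-\int\chi_0^2$.
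\end{proof}

\section{Examples}\label{sec:examples}

We prove Corollary \ref{cor:examples} by evaluating \eqref{eq:hstar}.

\paragraph{Finite variance.}
If $\EE R^2\le\sigma^2$, Jensen's inequality gives $a\ge\beta^2/(b^2+\sigma^2)$, that is,
\begin{equation}\label{eq:jensen}
\frac{D+\ell}{a(\rho)}\le\ell+\frac{\sigma^2(1+\ell/D)}{\rho^2}.
\end{equation}
Thus $nh_*^d\le\ell+\sigma^2(1+\ell/D)/(M^2h_*^{2k})$. One of the two terms on the right is at least $nh_*^d/2$, and part (i) follows from Theorem \ref{thm:upper}.

\medskip
In part (ii) all four laws are $1$-regular, so the optimal error is of order $h_*^{k-m}$. Let $h_a$ and $h_\kappa$ solve $nh^da(h^k)=D+\ell$ and $nh^d\kappa(h^k)=D+\ell$, respectively. Then $h_*\asymp\min\{1,h_a,h_\kappa\}$. Since $\kappa\le1$, we have $h_\kappa\ge(\ell/n)^{1/d}$.

The first three laws have $\EE R^2\le1$ and $\EE R^{-2}\le D/(D-2)\le3$. Hence $a\le\min\{\beta^2/b^2,3\beta^2\}$, and \eqref{eq:jensen} with $\sigma=1$ is sharp up to a constant. As $n\ge\ell$,
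\[
h_a\asymp\max\big\{(\ell/n)^{1/d},\ n_\eps^{-1/(2k+d)}\big\}\le1 .
\]
For these laws it remains to find $\kappa$. We use the elementary relation $\sum_{s\ge1}2^{-s}\min(1,2^sy)^2\asymp\min(1,y)$, valid for $y>0$.

\paragraph{The sphere.}
All the gaps vanish, so $\kappa=1$ and $h_\kappa=(D/n_\eps)^{1/d}$.

\paragraph{The ball.}
Here $q(u)=u^{1/D}$, so $w_s^\pm\ge2^{-s-1}/D$ and $w_s^+\le2^{-s}/D$. Therefore $\kappa(\rho)\asymp\min(1,\sqrt D\rho)$, and
\[
h_\kappa\asymp\max\big\{(D/n_\eps)^{1/d},\ (\sqrt D/n_\eps)^{1/(k+d)}\big\}.
\]
Put $y=Dn_\eps^{-2k/(2k+d)}$. The two terms equal $n_\eps^{-1/(2k+d)}$ times $y^{1/d}$ and $y^{1/(2k+2d)}$, respectively. If $y\le1$, the second is the larger. If $y\ge1$, both are at least $n_\eps^{-1/(2k+d)}$. This gives the stated rate, and places the transition at $D\asymp n_\eps^{2k/(2k+d)}$ for both the ball and the sphere.

\paragraph{Gaussian noise.}
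We have $F''(t)/F'(t)=(D-1)/t-Dt$. For $D\ge3$ the moments $\EE R^{\pm5/2}$ are bounded by an absolute constant, so this function has $L^{5/2}$ norm at most $CD$ under the law of $R$. Integrating $F''$ from either end and applying H\"older's inequality gives $F'\le CD\min(F,1-F)^{3/5}$. Hence $w_s^\pm\ge c2^{-2s/5}/D$, and $\kappa\le\min(1,C\beta^2)\le Ca$. So $h_*\asymp h_a$.

\paragraph{Uniform length.}
Here $\EE\,b^2/(b^2+R^2)=b\arctan(1/b)\asymp\min(1,b)$. Also $w_s^\pm=2^{-s-1}$, so $\kappa\asymp\min(1,\tau)\le Ca$. Consequently
\[
\frac{D+\ell}{\omega(\rho)}\asymp\ell+\frac{\sqrt{\ell(1+\ell/D)}}{\rho},
\]
and \eqref{eq:hstar} gives the last rate.\qed

\end{document}
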